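# Global Optimality of Decentralized Actor-Critic: How Much Variance Must Local Critics Explain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized natural actor-critic update fits the team's advantage function by a sum of local terms. Existing global guarantees multiply the error of this fit by a distribution-mismatch coefficient that is exponential in the number of agents $M$. In this work, we determine what the fit actually certifies for tabular product policies. If it explains any fixed positive fraction of the advantage variance under every policy, then every stationary policy is globally optimal. If the ratio of unexplained to explained variance is at most a small number $\kappa^2$, then in finite-horizon or weakly coupled problems the optimality gap of a deterministic policy is at most $\sqrt M e^{\mathcal O(\kappa^2M)}$ times its stationarity gap. This exponent is tight up to a logarithm. If the unexplained variance is at most $\zeta$, then the error floor is $\widetilde{\mathcal O}(M\sqrt\zeta)$, with no mismatch coefficient over actions, and a floor of $o(M\sqrt\zeta)$ requires exponentially many samples. A decentralized algorithm that shares only noisy rewards attains these guarantees. Up to logarithms, the thresholds for learning the team optimum with polynomially many samples are therefore $\kappa^2\asymp M^{-1}$ and $\zeta\asymp M^{-2}$.

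## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), $M$ agents observe a common state, act independently and aim to maximize their average reward [2]. Chen, Zhou, Chen and Zou [1] designed decentralized actor-critic (AC) and natural actor-critic (NAC) algorithms in which agents keep their actions and policies to themselves. Their AC algorithm finds a stationary point. Their NAC algorithm approaches the optimal value up to a floor containing the term $C_*\sqrt{\zeta^{\rm actor}_{\rm approx}}$. Here $\zeta^{\rm actor}_{\rm approx}$ is the largest on-policy error of regressing the advantage on the agents' score functions, and $C_*^2$ bounds the second moment of a likelihood ratio between state-action distributions.

Both factors behave differently in a team than for a single agent. The score of a product policy only produces sums of local terms, so the regression error need not vanish even for tabular policies. Moreover, comparing a deterministic optimum with the uniform policy already gives $C_*\ge2^{M/2}$ when each agent has two actions. The bound is thus informative only if the advantage is additive up to an exponentially small error. This leads to our first question.

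- *Q1: Can decentralized agents reach the exact team optimum when local terms explain only part of the advantage?*

Some loss is unavoidable under an absolute error bound, since the fit under one policy says little about joint actions that this policy rarely plays. Our second question concerns the size of that loss.

- *Q2: Must the on-policy error be amplified exponentially in $M$? If not, what is the right factor?*

We answer both questions with upper and lower bounds, summarized in Table 1.

**Table 1.** Global guarantees in terms of the on-policy fit. Dependence on the discount factor and state coverage is omitted. The last row assumes $\rho=\mathcal O(M^{-1/2})$ (Section 3).

| Papers | Unexplained variance | Guarantee | Lower bound |
|---|---|---|---|
| [1] | $\le\zeta$ | floor $C_*\sqrt\zeta$, $C_*\ge2^{M/2}$ | – |
| This work | $\le\zeta$ | floor $\widetilde{\mathcal O}(M\sqrt\zeta)$ | floor $\Omega(\min\{1,M\sqrt\zeta\})$ |
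| This work | $\le\kappa^2\times$ explained, any $\kappa<\infty$ | stationary implies optimal | – |
| This work | $\le\kappa^2\times$ explained, small $\kappa$ | gap ratio $\sqrt Me^{\mathcal O(\kappa^2M)}$ | gap ratio $e^{\Omega(\kappa^2M/\ln M)}$ |

### 1.1 Our Contributions

- *No spurious equilibria.* Any uniform positive lower bound on the explained fraction of variance rules out all suboptimal stationary policies (Theorem 1).
- *The size of the curse of many agents.* The ratio between the optimality gap and the stationarity gap is exponential in $\kappa^2M$ rather than in $M$ (Theorem 2).
- *A nearly linear error floor.* Under the same on-policy, state-averaged error as in [1], the exponential coefficient can be replaced by $M$, up to logarithms (Theorem 3).
- *Learning and its limits.* A simple decentralized algorithm turns these bounds into sample complexities (Theorem 4). Both thresholds are optimal up to logarithms, even for centralized learners (Theorem 5).

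### 1.2 Related Work

**Global analysis of natural policy gradient.** The standard analysis assumes either a small error under the optimal policy's distribution, or a small on-policy error together with a mismatch coefficient [3]. The analysis in [1] takes the second route. Amplification of uniform approximation errors in linear models is studied in [4, 5]. We assume only on-policy errors and allow a different fit for every policy.

**Equilibria of cooperative games.** Independent and agent-by-agent methods find Nash equilibria [6, 7, 8], which can be suboptimal even under full observability [9]. Value decomposition [10] has been analyzed under additive structure on the game or its value functions [11, 12]. Our relative condition allows advantages that are far from additive.

**Functions on the hypercube.** For functions without ties, it is known that multiple local maxima force a two-dimensional face with two local maxima [13, 14]. The last step of our proof of Theorem 1 follows this principle. To our knowledge, its connection to explained variance and the quantitative bounds below are new.

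## 2 Review of Multi-Agent RL

The state space $\mathcal S$ and joint action space $\mathcal A=\prod_{m=1}^M\mathcal A_m$ are finite. Agent $m$ receives a local reward in $[0,1]$, and $\overline R_t$ is the average reward. The discount factor is $\gamma$, and $H:=(1-\gamma)^{-1}$. The initial distribution $\xi$ has full support. A policy is a product $\pi(a|s)=\prod_m\pi_m(a_m|s)$.

We normalize values as $V^\pi(s)=(1-\gamma)\mathbb E[\sum_t\gamma^t\overline R_t\mid s_0=s]$, and similarly $Q^\pi$. Let $A^\pi=Q^\pi-V^\pi$ and $J(\pi)=\mathbb E_\xi V^\pi$. The discounted visitation measure satisfies $\nu_\pi\ge\xi/H$. The performance difference lemma [15] states that
$$J(\pi')-J(\pi)=H\,\mathbb E_{s\sim\nu_{\pi'},\,a\sim\pi'}A^\pi(s,a).\tag{1}$$
Fix a deterministic optimal policy $\pi^*$, which is a product policy. Write $J^*=J(\pi^*)$ and $C_\xi=\max_s\nu_{\pi^*}(s)/\xi(s)$. This coefficient involves states only.

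The local advantage of agent $m$ is $A^\pi_m(s,b)=\mathbb E_{a_{-m}\sim\pi_{-m}}A^\pi(s,b,a_{-m})$. The derivative of $J$ when $\pi_m(\cdot|s)$ moves toward action $b$ is $H\nu_\pi(s)A^\pi_m(s,b)$. We therefore define the *stationarity gap*
$$G(\pi)=\mathbb E_{s\sim\xi}G^\pi(s),\qquad G^\pi(s)=\sum_{m=1}^M\max_bA^\pi_m(s,b),$$
and call $\pi$ *stationary* if $G(\pi)=0$. Throughout, $C$ denotes a universal constant that may change between lines.

## 3 Explained and Unexplained Variance

Let $p$ be a product distribution on $\mathcal A$. The best approximation of a function $f$ by a sum $\sum_mh_m(a_m)$ splits its variance into
$$\mathrm{Lin}_p(f)^2=\sum_m\mathrm{Var}_p\big(\mathbb E_p[f|a_m]\big),\qquad \mathrm{Res}_p(f)^2=\mathrm{Var}_p(f)-\mathrm{Lin}_p(f)^2 .$$
Both $\mathrm{Lin}_p$ and $\mathrm{Res}_p$ are norms of orthogonal projections of $f$. The explained and unexplained variances of a policy are
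$$\mathcal E(\pi)=\mathbb E_{s\sim\nu_\pi}\mathrm{Lin}_{\pi(\cdot|s)}\big(A^\pi(s,\cdot)\big)^2,\qquad \mathcal U(\pi)=\mathbb E_{s\sim\nu_\pi}\mathrm{Res}_{\pi(\cdot|s)}\big(A^\pi(s,\cdot)\big)^2 .$$

**Assumption 1.** There are $\kappa\in[0,\infty)$ and $\zeta\in[0,1]$ such that $\mathcal U(\pi)\le\kappa^2\mathcal E(\pi)+\zeta$ for every product policy $\pi$.

By continuity, it suffices to check this for tabular softmax policies. For those policies, $\mathcal U$ is the residual of the NAC regression. Hence Assumption 1 holds with $\kappa=0$ and $\zeta=(1-\gamma)^2\zeta^{\rm actor}_{\rm approx}$, where the factor comes from our normalization. With $\zeta=0$, it says that the regression explains at least a fraction $1/(1+\kappa^2)$ of the variance.

**Example.** Suppose that transitions ignore the actions and that the team reward is an efficiency ratio
$$r=\frac{\sum_mx_m(s,a_m)}{\sum_my_m(s,a_m)},\qquad x_m\in[0,1],\ y_m\in[1,2].$$
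An agent's best action then generally depends on the others. Given $p$, put $W=\frac1M\sum y_m$, $c=\mathbb E\sum x_m/\mathbb E\sum y_m$ and $\ell=\sum(x_m-cy_m)/(M\,\mathbb EW)$. Then $|r-c-\ell|\le|\ell|\,|W-\mathbb EW|$. Expanding the fourth moment gives $\mathbb E[\ell^2(W-\mathbb EW)^2]\le4\,\mathbb E\ell^2/M$. So Assumption 1 holds with $\zeta=0$ and $\kappa=4/\sqrt M$ when $M\ge16$.

One of our bounds also depends on how actions affect revisits. Let $\tau_s\ge1$ be the first return time to $s$, and define
$$\rho^2=\sup_{\pi,s}\ \mathrm{Var}_{a\sim\pi(\cdot|s)}\big(\mathbb E_\pi[\gamma^{\tau_s}\mid s_0=s,a_0=a]\big).$$
We have $\rho=0$ when only absorbing states can be revisited, as in every finite-horizon problem. If changing one agent's action moves the next-state distribution by $\mathcal O(1/M)$ in total variation, then the Efron–Stein inequality gives $\rho=\mathcal O(M^{-1/2})$. We call such problems weakly coupled.

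## 4 Global Optimality under Relative Error

**Theorem 1.** *Let Assumption 1 hold with $\zeta=0$ and any finite $\kappa$. Then every stationary policy is globally optimal.*

A learner finds only approximately stationary policies, so we also need a quantitative statement. The next theorem provides one and tolerates an absolute error as well.

**Theorem 2.** *Let Assumption 1 hold, and suppose $\bar\kappa:=\kappa+H\rho\le1/100$. Then every deterministic policy $\pi$ satisfies*
$$J^*-J(\pi)\le C\,C_\xi H^2\sqrt M\,e^{C\bar\kappa^2M}\Big(G(\pi)+H^{5/2}M^2\sqrt{|\mathcal S|\zeta}\Big).$$

When $\zeta=0$ there is no error floor. When in addition $\bar\kappa=\mathcal O(M^{-1/2})$, as in the example, the ratio between the two gaps is $\mathcal O(\sqrt M)$. The proof walks from $\pi(s)$ to $\pi^*(s)$ and uses the following two facts.

- Within a group of order $\bar\kappa^{-2}$ agents, the local advantages are nearly constant as a vector. Switching such a group to a better joint action therefore multiplies the available gains by at most a constant. This can happen only $\mathcal O(1+\bar\kappa^2M)$ times.
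- When no agent can gain by switching, the least harmful switch creates almost no new gain. Otherwise, two agents would have a mixed policy under which the unexplained variance dominates.

## 5 Global Optimality under Absolute Error

For $\kappa=0$ we obtain a sharper result. It covers stochastic policies and involves neither $\rho$ nor $|\mathcal S|$.

**Theorem 3.** *Let Assumption 1 hold with $\kappa=0$ and $\zeta\in(0,1]$. Then every product policy $\pi$ satisfies*
$$J^*-J(\pi)\le C_\xi H^3G(\pi)+C\sqrt{C_\xi}\,H^{9/2}\,M\ln(2M)\,\sqrt\zeta\,\ln(e/\zeta).$$

The proof never changes measure between joint action distributions. It moves all agents gradually toward $\pi^*$ and bounds the curvature of the value by the on-policy residual along the way.

The main difficulty is that Assumption 1 averages over states, while changing the policy at many states changes the function being fitted. We resolve this by changing a random set of states and extrapolating its density to zero.

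## 6 A Decentralized Algorithm and Its Finite-Time Analysis

Theorems 2 and 3 both have the form
$$J^*-J(\pi)\le\Lambda\,G(\pi)+\epsilon_0\quad\text{for all deterministic }\pi,\tag{2}$$
with $\Lambda\ge1$. Algorithm 1 exploits (2). It is a sampled version of agent-by-agent policy iteration [7]. As in [1], the environment can be restarted from $\xi$ and rewards are shared only after adding noise. The agents use a common random seed.

> **Algorithm 1: Decentralized Greedy Actor-Critic**
>
> **Initialize** a deterministic policy $\pi^0$. **For** $t=0,\dots,T-1$:
>
> ▶ Draw an agent $m$ uniformly and run $n_b$ episodes from $\xi$, stopping after each step with probability $1-\gamma$. The first action of agent $m$ is uniform. All other actions follow $\pi^t$.
>
> ▶ Each agent adds $\mathcal N(0,\varsigma^2)$ noise to its last reward in each episode. The network averages these numbers along a spanning tree.
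>
> ▶ **Critic update.** Agent $m$ sets $\widehat Q(s,b)$ to the mean of these averages over the episodes that began with $(s,b)$.
>
> ▶ **Actor update.** At every state, agent $m$ switches to a maximizer of $\widehat Q(s,\cdot)$ if it beats the current action by more than $2\delta$.
>
> **Output** $\pi^T$.

**Theorem 4.** *Suppose (2) holds and $\epsilon\in(0,1)$. Let $A_{\max}=\max_m|\mathcal A_m|$ and $\xi_{\min}=\min_s\xi(s)$. Choose*
$$\delta=\frac{\epsilon}{12M\Lambda},\qquad T=\Big\lceil M\Lambda\ln\frac2\epsilon\Big\rceil,\qquad n_b=\Big\lceil\frac{CA_{\max}(1+\varsigma^2/M)}{\xi_{\min}\delta^2}\ln\frac{|\mathcal S|A_{\max}}\delta\Big\rceil .$$
*Then $J^*-\mathbb EJ(\pi^T)\le\epsilon_0+\epsilon$. The expected sample complexity is $HTn_b$, and the network performs $T$ batch averaging operations.*

In terms of $M$, $\Lambda$ and $\epsilon$, this is $\widetilde{\mathcal O}(M^3\Lambda^3\epsilon^{-2})$ samples. No action or policy is transmitted, and no lower bound on the Fisher information is needed.

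## 7 Lower Bounds

All instances below have three states, two actions per agent, $\gamma=1/2$, uniform $\xi$ and $\rho=0$.

**Theorem 5.** *Let $M\ge4$ and $\kappa,\zeta\in(0,1]$.*

1. *Suppose $L:=\lfloor M/\lceil60\kappa^{-2}\ln M\rceil\rfloor\ge2$. Some instance satisfying Assumption 1 with parameters $(\kappa,0)$ has a deterministic policy with $G(\pi)\le L2^{-L}$ and $J^*-J(\pi)\ge1/48$.*
2. *Every algorithm using at most $\frac12e^{\kappa\sqrt M/4}-1$ samples has expected optimality gap at least $1/12$ on some instance with parameters $(\kappa,0)$.*
3. *Every algorithm using at most $\frac12e^{M/8}-1$ samples has expected optimality gap at least $\min\{1,M\sqrt\zeta/3\}/48$ on some instance with parameters $(0,\zeta)$.*

Item 1 shows that the exponent in Theorem 2 is tight up to a factor $\ln M$. Item 2 rules out polynomial sample complexity, even with centralized control, once $\kappa^2\gg(\ln M)^2/M$. Item 3 shows that the floor in Theorem 3 is tight in $M$ and $\zeta$ up to logarithms.

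## 8 Conclusion

We showed that the on-policy fit of local critics controls global optimality without a mismatch coefficient over joint actions. The critical scales are $M^{-1}$ for the unexplained fraction of variance and $M^{-2}$ for the unexplained variance itself.

Three questions remain open. Above the relative threshold, we place the optimal sample complexity only between $e^{\Omega(\kappa\sqrt M)}$ and $\mathrm{poly}(M)\,e^{\mathcal O(\kappa^2M)}$. We do not know whether $\rho$ is needed in Theorem 2. Finally, our proofs use the fit under all tabular product policies and do not cover arbitrary smooth parameterizations.

# Appendix

## A Notations

**Changing one state.** Fix a product policy $\pi$ and a state $s$. Start at $s$, play $a$, and follow $\pi$ until time $\tau_s$. Define
$$N(a)=(1-\gamma)\,\mathbb E\sum_{t<\tau_s}\gamma^t\overline R_t,\qquad D(a)=1-\mathbb E\gamma^{\tau_s}\in[1/H,1].$$
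Neither function depends on $\pi(\cdot|s)$. Suppose we replace $\pi(\cdot|s)$ by a product distribution $p$. By the Markov property at time $\tau_s$, the new value at $s$ is $v=\mathbb E_pN/\mathbb E_pD$. The new advantage at $s$ is $a\mapsto N(a)-vD(a)$.

**The cube.** Fix also a joint action $q$. For $z\in[0,1]^M$, let $p_z$ be the distribution in which agent $m$ independently plays $q_m$ with probability $z_m$ and otherwise follows $\pi_m(\cdot|s)$. Let $N(z),D(z)$ be the expectations under $p_z$, which are multilinear in $z$. Put
$$v=N/D,\qquad g=\nabla N-v\nabla D=D\nabla v,\qquad B=\nabla^2N-v\nabla^2D .$$
Then
$$A^\pi(s,q)=D(\mathbf 1)\big(v(\mathbf 1)-v(\mathbf 0)\big),\qquad g_m(\mathbf 0)=A^\pi_m(s,q_m).\tag{3}$$
We identify vertices with sets $Y$ of agents. At a vertex,
$$g_j(Y)=\begin{cases}D(Y\cup j)\,\big(v(Y\cup j)-v(Y)\big),&j\notin Y,\\ D(Y\setminus j)\,\big(v(Y)-v(Y\setminus j)\big),&j\in Y.\end{cases}\tag{4}$$

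**The assumption at one state.** Let $\mathrm{Lin}(z)$ and $\mathrm{Res}(z)$ refer to the advantage $N(\cdot)-v(z)D(\cdot)$ under $p_z$. If $\pi$ is deterministic, the other states contribute nothing to $\mathcal E$ or $\mathcal U$. Assumption 1 then gives
$$\mathrm{Res}(z)\le\kappa\,\mathrm{Lin}(z)+\eta_s,\qquad\eta_s:=\sqrt{H\zeta/\xi(s)}.\tag{5}$$

**Diagonals.** A face fixes some coordinates at $0$ or $1$ and leaves the others free. A diagonal $z(t)$, $t\in[0,1]$, joins two opposite vertices of a face. On a face, $g$, $B$ and $\nabla D$ are restricted to the free coordinates. We write $\sigma_t=\sqrt{t(1-t)}$ and note that $\int_0^1\sigma_t^{-1}dt<3.2$. For a vector $x$, $x_+$ is its coordinatewise positive part.

## B Proof of Theorem 1

Let $\pi$ be stationary. Define $I_m(s)=\{b:A^\pi_m(s,b)=0\}$ and $I(s)=\prod_mI_m(s)$. The local advantages are nonpositive and have mean zero, so $I_m(s)$ contains the support of $\pi_m(\cdot|s)$.

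**Step 1: $A^\pi(s,a)=0$ for all $a\in I(s)$.** Suppose not. Among violating pairs $(s,a)$, let $k$ be the smallest number of agents with $\pi_m(a_m|s)=0$. Since $\mathcal E(\pi)=0$, we also have $\mathcal U(\pi)=0$. Thus $A^\pi$ vanishes on the support of $\pi$, and $k\ge1$.

Let $\pi^t_m(\cdot|s)=(1-t)\pi_m(\cdot|s)+t\,\mathrm{Unif}(I_m(s))$, with $t\downarrow0$. At each state, $\pi^t$ plays an action with $A^\pi\ne0$ with probability $\mathcal O(t^k)$. By (1), applied from each initial state, $\|A^{\pi^t}-A^\pi\|_\infty=\mathcal O(t^k)$. A minimizing pair has probability $\Omega(t^k)$, so
$$\mathcal E(\pi^t)+\mathcal U(\pi^t)=\Omega(t^k).$$

If $b$ is in the support of $\pi_m(\cdot|s)$, then $A^{\pi^t}_m(s,b)=\mathcal O(t^k)$. For any other $b\in I_m(s)$, this local advantage is $\mathcal O(t^{k-1})$. It is also $\mathcal O(t)$, because it vanishes at $t=0$. Its square is therefore $\mathcal O(t^k)$, and such an action has probability $\mathcal O(t)$. Hence $\mathcal E(\pi^t)=\mathcal O(t^{k+1})$, contradicting Assumption 1.

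**Step 2: reduction to a deterministic policy.** By Step 1, every policy supported on $I$ has the same value and advantage functions as $\pi$. Its local advantages vanish on the sets $I_m(s)$. Choose a deterministic such policy $\pi'$, and move every agent linearly from $\pi$ to $\pi'$.

Suppose the local advantage of some $b\notin I_m(s)$ reaches zero along the way. At the first such time the policy is stationary. Step 1, applied to that policy, shows that $A^\pi(s,\cdot)$ vanishes on $\{b\}\times\prod_{m'\ne m}I_{m'}(s)$. This gives $b\in I_m(s)$, a contradiction. So $\pi'$ is stationary, and we may assume that $\pi$ is deterministic.

**Step 3: optimality.** Fix any $s$ and $q$. At $Y=\emptyset$, adding a single agent does not increase $v$. Add the agent that gives the largest $v$. By Lemma G.3 with $\eta_s=0$, it is again true that no single addition increases $v$. Repeating this gives $v(\mathbf 1)\le v(\mathbf 0)$. By (3), $A^\pi(s,q)\le0$, and (1) completes the proof. ∎

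## C Proof of Theorem 2

Fix $s$ and take $q=\pi^*(s)$. Let
$$k=\min\{M,\lfloor(4608\bar\kappa^2)^{-1}\rfloor\},\qquad\eta=CH^2\sqrt M\ln(2M)\,\eta_s,$$
with $k=M$ if $\bar\kappa=0$. Then $\bar\kappa\sqrt{2k}\le1/48$ and $M/k\le1+C\bar\kappa^2M$. We measure the gains available at a vertex by
$$\Gamma(Y)=\max\big\{\|g_K(Y)_+\|:\ K\cap Y=\emptyset,\ |K|\le k\big\}.$$
By (3), $\Gamma(\emptyset)\le G^\pi(s)$. Starting from $Y=\emptyset$, repeat the following round until $Y=[M]$.

**First move.** Choose $S$ disjoint from $Y$, with $|S|\le k$, to maximize $v(Y\cup S)$. Move to $Y'=Y\cup S$. By maximality and (4), $g_S(Y')\ge0$.

Let $K$ be any set disjoint from $Y'$ with $|K|\le k$ and $g_K(Y')\ge0$. Apply Lemma G.4 to the face through $Y$ with free coordinates $S\cup K$. On its diagonals,
$$\|g\|\le2\sqrt2\,\Gamma(Y)+\eta .$$
Maximizing over $K$ bounds $\Gamma(Y')$. Taking $K=\emptyset$ and integrating $\nabla v=g/D$ from $Y$ to $Y'$ bounds the gain. We obtain
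$$\Gamma(Y')\le3\Gamma(Y)+\eta,\qquad v(Y')-v(Y)\le H\sqrt M\,\big(3\Gamma(Y)+\eta\big).\tag{6}$$

**Second move.** This move is made only if $|S|<k$ and $Y'\ne[M]$. In that case no single addition to $Y'$ increases $v$. Add the agent that gives the largest $v$, obtaining $Y''$ with $v(Y'')\le v(Y')$. By Lemma G.3 and (4), every remaining agent has $g_j(Y'')\le CH^2\eta_s$. Hence $\Gamma(Y'')\le\eta$.

**Summation.** Every round adds an agent, so there are at most $M$ rounds. At most $M/k$ of them have $|S|=k$. Each other round either ends the process or resets $\Gamma$ to at most $\eta$. So at the start of round $r=0,1,\dots$,
$$\Gamma\le3^r\,\Gamma(\emptyset)\,\mathbb 1\{r\le M/k\}+3^{M/k+1}\eta .$$
Summing the gains in (6) and using (3) gives
$$A^\pi(s,\pi^*(s))\le CH\sqrt M\,3^{M/k}\big(G^\pi(s)+H^2M^2\eta_s\big).$$
Finally, apply (1) with $\nu_{\pi^*}\le C_\xi\xi$ and $\mathbb E_\xi\eta_s\le\sqrt{H|\mathcal S|\zeta}$. ∎

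## D Proof of Theorem 3

For each $s$, take $q=\pi^*(s)$ and the diagonal $z=t\mathbf 1$. Dots denote derivatives in $t$. Define
$$E_s(t):=\frac d{dt}\big(D^2\dot v\big)=D\ddot N-N\ddot D=D\,\mathbf 1^\top B\mathbf 1 .$$
This is a polynomial of degree at most $2M-2$. By (3), the value of $D^2\dot v$ at $t=0$ is at most $G^\pi(s)$. Integrating twice and using (3) again,
$$A^\pi(s,\pi^*(s))\le H^2\Big(G^\pi(s)+\int_0^1|E_s(t)|\,dt\Big).\tag{7}$$

Regard $E(t)=(E_s(t))_s$ as an element of $L_2(\xi)$. Lemmas G.1 and G.5 give
$$\sigma_t^2\|E(t)\|\le\beta:=CMH^{3/2}\sqrt\zeta\ln(e/\zeta).$$
Lemma G.2 then yields
$$\int_0^1\|E(t)\|\,dt\le\beta\int_0^1\min\{16M^2,\sigma_t^{-2}\}\,dt\le C\beta\ln(2M).$$
By Cauchy–Schwarz, $\mathbb E_{\nu_{\pi^*}}|E_s(t)|\le\sqrt{C_\xi}\,\|E(t)\|$. Substituting (7) into (1) proves the theorem. ∎

## E Proof of Theorem 4

Given that an episode begins with $(s,b)$, its noisy average reward has mean $V^{\pi^t}(s)+A_m^{\pi^t}(s,b)$. It is sub-Gaussian with variance proxy $1/4+\varsigma^2/M$. Each pair $(s,b)$ has probability at least $\xi_{\min}/A_{\max}$. Chernoff bounds for the counts and means show that, with probability at least $1-\delta$, all estimates have error at most $\delta$.

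On this event, the advantage of the updated action at each state is nonnegative and at least $\max_bA_m^{\pi^t}(s,b)-4\delta$. Apply (1) with $H\nu_{\pi^{t+1}}\ge\xi$, average over $m$, and use $J\in[0,1]$ on the failure event. This gives
$$\mathbb E[J(\pi^{t+1})\mid\pi^t]\ge J(\pi^t)+G(\pi^t)/M-6\delta .$$
By (2), the quantity $e_t=J^*-\mathbb EJ(\pi^t)-\epsilon_0$ satisfies $e_{t+1}\le(1-\frac1{M\Lambda})e_t+6\delta$. Therefore $e_T\le e^{-T/(M\Lambda)}+6M\Lambda\delta\le\epsilon$. Each episode has expected length $H$. ∎

## F Proof of Theorem 5

Given $f:\mathcal A\to[0,1]$, use one decision state and two absorbing states, called good and bad. Action $a$ leads from the decision state to the good state with probability $f(a)$, and otherwise to the bad state. All agents receive reward $1$ in the good state and $0$ elsewhere.

If $p$ is the policy at the decision state, then $J=\frac13+\frac16\mathbb E_pf$. Assumption 1 holds whenever $\mathrm{Res}_p(f)^2\le\kappa^2\mathrm{Lin}_p(f)^2+\zeta$ for all product $p$.

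**Item 1.** Form $L$ groups of $k=\lceil60\kappa^{-2}\ln M\rceil$ agents, and ignore any remaining agents. Actions lie in $\{\frac12,1\}$, and $u_j$ is the mean action of group $j$. With $c=1/(2L)$, define
$$y_L=1,\qquad y_j=u_{j+1}y_{j+1}-c,\qquad F=u_1y_1,\qquad f=(1+F)/2 .$$
All $y_j$ lie in $[-1,1]$. If every agent plays $1$, then $F\ge1/2$. If every agent plays $1/2$, then $y_j\le2^{j-L}$. In that case $F\le2^{-L}$, and a unilateral change raises $F$ by at most $2^{-L}/k$. This proves both claimed bounds on the policy.

It remains to verify Assumption 1. Fix a product distribution and let
$$\mu_j=\mathbb Eu_j,\qquad w_j=\frac{\mathrm{Var}(u_j)}{\mu_j^2},\qquad P_j=\prod_{i<j}\mu_i,\qquad W_j=\sum_{i<j}w_i .$$
From now on, evaluate $y_j$ at the means. The function $F$ is multilinear in the independent variables $u_j$, and each $u_j$ is additive in the actions. If a set $S$ has largest element $j$, then $\partial_SF=P_jy_j/\prod_{i\in S\setminus j}\mu_i$. Thus, with $\lambda_j=\mathrm{Var}(u_j)P_j^2y_j^2$,
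$$\mathrm{Lin}(F)^2=\sum_j\lambda_j,\qquad\mathrm{Res}(F)^2\le\sum_j\lambda_j(e^{W_j}-1).$$
Also $w_j\le2(1-\mu_j)/k\le1/k$. Hence $P_j^2\le P_i^2e^{-k(W_j-W_i)}$ for $j\ge i$.

Put $w^*=20\ln M/k\le\kappa^2/3$. The indices with $W_j\le w^*$ contribute at most $2w^*\mathrm{Lin}(F)^2$ to the residual. If other indices exist, let $i$ be the first index with $W_i\ge2/k$, so that $W_i\le3/k$.

At most one index has $|y_j|<c/2$, because all smaller indices then have $y<-c/2$. Since $\mathrm{Var}(u_j)\ge w_j/4$, the indices below $i$ give
$$\mathrm{Lin}(F)^2\ge P_i^2\cdot\frac{c^2}4\cdot\frac1{4k}=\frac{P_i^2}{64kL^2}.$$
The indices with $W_j>w^*$ contribute at most
$$\frac LkP_i^2e^{3-(k-1)w^*}\le64e^3M^{-7}\,\mathrm{Lin}(F)^2\le w^*\mathrm{Lin}(F)^2 .$$
Altogether, $\mathrm{Res}(F)^2\le3w^*\mathrm{Lin}(F)^2\le\kappa^2\mathrm{Lin}(F)^2$.

**Item 2.** Let actions be $\pm1$, draw $x\in\{\pm1\}^M$ uniformly, and set
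$$f_x(a)=\prod_m\big(1-\beta\,\mathbb 1\{a_m\ne x_m\}\big),\qquad\beta=\frac\kappa{2\sqrt M}.$$
The variance of each factor is at most $\beta^2$ times its squared mean. Let $W\le\kappa^2/4$ be the sum of these ratios. Then $\mathrm{Lin}^2=W(\mathbb Ef_x)^2$ and $\mathrm{Res}^2\le(e^W-1-W)(\mathbb Ef_x)^2\le\kappa^2\mathrm{Lin}^2$.

For every fixed $a$, we have $\mathbb E_xf_x(a)\le\theta:=e^{-\kappa\sqrt M/4}$. Couple a run with $n$ samples to the run on $f\equiv0$, whose actions and output are independent of $x$. The runs differ with probability at most $n\theta$. So the output has expected $f_x$-value at most $(n+1)\theta\le1/2$, while $\max f_x=1$.

**Item 3.** Use the same random $x$, and set
$$f_x(a)=\lambda\big(Z-\tfrac12\big)_+^2,\qquad Z=\frac1M\sum_mx_ma_m,\qquad\lambda=\min\{1,M\sqrt\zeta/3\}.$$
The tangent approximation at $\mathbb EZ$ is additive and has error at most $\lambda(Z-\mathbb EZ)^2$. Therefore $\mathrm{Res}^2\le7\lambda^2/M^2\le\zeta$.

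By Hoeffding's inequality, $\mathbb P_x(f_x(a)>0)\le e^{-M/8}$ for every $a$. The coupling above bounds the expected $f_x$-value of the output by $\lambda/8$, while $\max f_x=\lambda/4$. ∎

## G Supporting Lemmas

We use Markov's inequality for polynomials: if $P$ has degree at most $d$, then $\max_{[0,1]}\|P'\|\le2d^2\max_{[0,1]}\|P\|$. It extends to polynomials with values in a normed space by duality.

**Lemma G.1.** *On any diagonal, $\sigma_t^2\|B\|_F\le\sqrt2\,\mathrm{Res}$ and $\sigma_t\|\nabla D\|\le\rho$. If $\pi$ is deterministic, then $\mathrm{Lin}=\sigma_t\|g\|$.*

*Proof.* Let $\chi_i$ be the centered, unit-variance coin that determines whether free agent $i$ switches to $q_i$. The products $\chi_i\chi_j$, $i<j$, are orthonormal and are orthogonal to all additive functions of the actions. Their inner products with the advantage are $\sigma_t^2B_{ij}$, and $B_{ii}=0$. Bessel's inequality gives the first claim.

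Applying Bessel's inequality to $D$ and the $\chi_i$ gives the second claim. For deterministic $\pi$, the additive part of the advantage is $\sum_i\sigma_tg_i\chi_i$. ∎

**Lemma G.2.** *Let $E$ be a polynomial of degree at most $2n-2$ with $\sigma_t^2\|E(t)\|\le\beta$ on $[0,1]$. Then $\|E(t)\|\le16n^2\beta$ on $[0,1]$.*

*Proof.* The polynomial $\sigma_t^2E(t)$ vanishes at both endpoints, and its derivative has norm at most $8n^2\beta$. So its norm is at most $8n^2\beta\min\{t,1-t\}$. Divide by $\sigma_t^2$. ∎

**Lemma G.3 (two agents).** *Let $\pi$ be deterministic. Suppose the vertex values on a two-dimensional face satisfy $v_{01}\le v_{10}\le v_{00}$. Then $v_{11}-v_{10}\le260H^2(1+\kappa)^2\eta_s$.*

*Proof.* Assume $v_{11}>v_{10}$, and let $f=N-cD$. The determinant $f_{00}f_{11}-f_{01}f_{10}$ is nonnegative at $c=v_{10}$ and nonpositive at $c=\min\{v_{00},v_{11}\}$. Choose $c$ in between so that it vanishes. Since $f_{00},f_{11}\ge0\ge f_{01},f_{10}$, we can write
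$$f(z)=h(z_1-\alpha_1)(z_2-\alpha_2),\qquad h>0,\quad\alpha_1,\alpha_2\in[0,1].$$

Let $w=1/(64H(1+\kappa)^2)$ and $z_i=\alpha_i+w(1-\alpha_i)$. The variances $\omega_i^2=z_i(1-z_i)$ satisfy
$$\omega_i^2\ge\tfrac12(1-\alpha_i)\max\{w,\alpha_i\},\qquad(z_i-\alpha_i)^2\le2w\,\omega_i^2.\tag{8}$$
Put $R=\mathrm{Res}_{p_z}(f)=h\omega_1\omega_2$. The second inequality in (8) gives $\mathrm{Lin}_{p_z}(f)\le2\sqrt wR$ and $|f(z)|\le2wR$.

The advantage at $z$ is $f-\frac{f(z)}{D(z)}D$, which differs from $f$ by at most $2HwR$. Hence (5) gives
$$R\le2\kappa\sqrt wR+2(1+\kappa)HwR+\eta_s\le R/2+\eta_s,$$
so $R\le2\eta_s$. The first inequality in (8) gives $f_{11}\le2R/w$ and $\sqrt{f_{01}f_{10}}\le2R$. The lemma follows from $v_{11}-c\le Hf_{11}$ and $c-v_{10}\le H\sqrt{f_{01}f_{10}}$. ∎

**Lemma G.4 (small groups).** *Let $\pi$ be deterministic. Consider a face with $n\ge1$ free coordinates, where $\bar\kappa\sqrt n\le1/48$. Let $Y,Y'$ be vertices of this face with $g(Y')\ge0$. Then the maximum $L$ of $\|g\|$ over all diagonals of the face satisfies*
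$$L\le2\|g(Y)_+\|+C\sqrt n\ln(2Hn)\,\eta_s .$$

*Proof.* Along a diagonal with direction $e\in\{\pm1\}^n$, we have $\dot g=Be-\dot v\nabla D$ and $|\dot v|\le H\sqrt nL$. By Lemma G.1 and (5),
$$\|\dot v\nabla D\|\le\frac{H\rho\sqrt nL}{\sigma_t},\qquad\|Be\|\le\sqrt{2n}\Big(\frac{\kappa L}{\sigma_t}+\frac{\eta_s}{\sigma_t^2}\Big).$$
The vector $DBe=(D\nabla^2N-N\nabla^2D)e$ is a polynomial in $t$ of degree at most $2n-2$. Lemma G.2 therefore also gives
$$\|Be\|\le16Hn^2\sqrt{2n}\,(\kappa L+\eta_s).$$

Use this last bound within distance $1/(32Hn^2)$ of the endpoints, and the previous bound elsewhere. Integration yields
$$\int_0^1\|\dot g\|\,dt\le6\bar\kappa\sqrt nL+\eta'\le\frac L8+\eta',\qquad\eta':=C\sqrt n\ln(2Hn)\,\eta_s .$$
All diagonals meet at the center, so any two values of $g$ on them differ by at most $L/4+2\eta'$. Since $g(Y')\ge0$,
$$\|g(Y')\|\le\|g(Y)_+\|+L/4+2\eta' .$$
Consequently $L\le\|g(Y)_+\|+L/2+4\eta'$, which proves the claim. ∎

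**Lemma G.5 (changing one state at a time).** *Let Assumption 1 hold with $\kappa=0$ and $\zeta\in(0,1]$. Let $\pi$ and $p$ be product policies. For $X\subseteq\mathcal S$, let $\pi_X$ follow $p$ on $X$ and $\pi$ elsewhere. Then*
$$\Big(\sum_s\xi(s)\,\mathrm{Res}_{p(\cdot|s)}\big(A^{\pi_{\{s\}}}(s,\cdot)\big)^2\Big)^{1/2}\le CH^{3/2}\sqrt\zeta\ln(e/\zeta).$$

*Proof.* Work in $L_2$ with $s\sim\xi$ and $a\sim p(\cdot|s)$. Let $\Pi$ be the orthogonal projection that removes, at each state, the constant and additive parts. Include each state in $X$ independently with probability $\theta$, and put
$$h_\theta(s,a)=\mathbb E_X\,Q^{\pi_{X\cup\{s\}}}(s,a).$$
The quantity to be bounded is $\|\Pi h_0\|$. For every $X$, Assumption 1 and $\nu_{\pi_X}\ge\xi/H$ give
$$\sum_{s\in X}\xi(s)\,\mathrm{Res}_{p(\cdot|s)}\big(Q^{\pi_X}(s,\cdot)\big)^2\le H\zeta .$$
Taking expectations and applying Jensen's inequality gives $\|\Pi h_\theta\|\le\sqrt{H\zeta/\theta}$ for $\theta>0$.

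Now truncate the returns to their first $d$ rewards. This changes $\Pi h_\theta$ by at most $\gamma^d$. The result $P(\theta)$ is a polynomial of degree at most $d$, because the probability of a trajectory of length $d$ depends on the membership in $X$ of at most $d$ states.

Markov's inequality gives $\max_{[0,1]}\|P\|\le2\max_{[1/(4d^2),1]}\|P\|$. Hence
$$\|\Pi h_0\|\le4d\sqrt{H\zeta}+3\gamma^d .$$
Choosing $d=\lceil H\ln(e/\zeta)\rceil$ completes the proof. ∎
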